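\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\def\A{\mathcal{A}}
\def\B{\mathcal{B}}
\def\I{\mathcal{I}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\x{{\bf x}}
\def\y{{\bf y}}
\def\q{{\bf q}}
\def\p{{\bf p}}
\def\e{{\bf e}}
\def\w{{\bf w}}
\def\ax{{\bf c}}
\def\PP{{\bf P}}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\begin{center}\large\bf
Even Order P Tensor Pairs in Dimension Three\\ Are Not Classified by Their Degree
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The horizontal tensor complementarity problem is solvable for an even order $\PP$ tensor pair, and uniquely solvable for a strong $\PP$ tensor pair. We show that in dimension three the gap between these two results survives every deformation through $\PP$ pairs, even when the degree is one. To each $\PP$ pair of even order $m$ and dimension three we attach a deformation invariant that refines the degree. It is a reduced fraction $r/s$ with $r,s$ odd and $|r|+|s|\le m$, and every such fraction with $|r|+|s|\le m-2\lceil\log_2m\rceil^2$ occurs. These pairs therefore form at least $(2/\pi^2-o(1))m^2$ connected components, whereas $P$ matrix pairs form two. For each $j\ge1$ we also construct a three-dimensional $\PP$ pair of degree one and order $8j+2\lceil\log_2 8j\rceil^2$ such that every even order $\PP$ pair deformable to it has at least $2j$ solutions for an open set of right-hand sides.
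\end{abstract}

\section{Introduction}

Let $\A,\B$ be real tensors of order $m$ and dimension $n$, and let $\q\in\R^n$. The horizontal tensor complementarity problem HTCP$(\A,\B,\q)$ asks for $\x,\y\in\R^n$ with
\[
\x\wedge\y={\bf 0},\qquad \A\x^{m-1}-\B\y^{m-1}=\q ,
\]
where $\wedge$ is the componentwise minimum. It was introduced by Yadav, Sharma and Palpandi \cite{ysp}. It contains the horizontal linear complementarity problem ($m=2$) and the even order tensor complementarity problem (TCP, $\A=\I$).

By \cite{ysp}, an even order $\PP$ tensor pair has nonzero degree, so its HTCP is solvable for every $\q$. For a strong $\PP$ tensor pair the solution is unique. Sharma and Vetrivel \cite{sv} carried these notions over to the extended HTCP. For the degree of a TCP, see Gowda \cite{gow}.

For matrices the two classes coincide \cite{cps}. For tensors they do not: Bai, Huang and Wang \cite{bhw} found a $P$ tensor whose TCP can have more than one solution. That failure can be deformed away, because for a $P$ tensor $\B$ the segment from $\{\I,\B\}$ to $\{\I,\I\}$ consists of $\PP$ pairs. In the same way a $P$ matrix pair $\{A,B\}$ is joined to $\{A,A\}$, so such pairs form two components, which the degree tells apart. This suggests that the uniqueness theorem of \cite{ysp} might extend up to deformation. Does the degree determine a $\PP$ pair up to deformation through $\PP$ pairs? Can every $\PP$ pair of degree one be deformed to a uniquely solvable one?

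We study these questions for even orders, and we let the deformations pass through arbitrary continuous odd maps, so the order may change. Both answers are yes for $n\le2$ and no for $n=3$. In dimension three we prove the following.
\begin{itemize}
\item[(i)] Every $\PP$ pair has a \emph{slope} $r/s$. It is invariant under deformation, determines the degree, and satisfies $|r|+|s|\le m$. Strong $\PP$ pairs have slope $\pm1$ (Theorem \ref{slope}).
\item[(ii)] The bound $|r|+|s|\le m$ is sharp up to $O(\log^2m)$. The number of slopes in order $m$ is $2m^2/\pi^2+O(m\log^2m)$ (Theorem \ref{real} and Corollary \ref{count}).
\item[(iii)] There are $\PP$ pairs of degree one and order $m$ that keep $m/4-O(\log^2m)$ solutions, for an open set of $\q$, after any deformation. For these pairs the bound is sharp up to a constant factor (Theorem \ref{many}).
\end{itemize}

Several tools come from elsewhere. The slope is Conway's fraction of a rational tangle \cite{con}, read off from the usual pillowcase model of the sphere with four marked points \cite{fm}. Our examples are built from Lissajous curves, and related Chebyshev curves were used for two-bridge knots by Koseleff and Pecker \cite{kp}. We correct their parity with Newman's rational approximation of the sign function \cite{new}. The invariants behind (iii) count crossings in an infinite cyclic cover, in the spirit of Kojima and Yamasaki \cite{ky}. Winding numbers under similar disjointness conditions are studied for almost embeddings of graphs in \cite{am,gar}. To our knowledge, deformation classes of $\PP$ tensor pairs have not been considered before.

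Section 2 collects definitions and known facts. Subsection 3.1 treats the cases in which the degree suffices. We define the slope in Subsection 3.2, construct the examples in Subsection 3.3, and count solutions in Subsection 3.4.

\section{Preliminaries}

Our notation is as follows.
\begin{itemize}
\item[(i)] $\x*\y$ is the Hadamard product, $\e_i$ is the $i$-th unit vector, $S^{n-1}$ is the unit sphere, and $\widehat\x=\x/\|\x\|$. For a map $F$ we put $\widehat F=F/\|F\|$.
\item[(ii)] The order $m$ is always even, and $k=m-1$. The set of real tensors of order $m$ and dimension $n$ is $E(m,n)$, and $\I$ is the identity tensor.
\item[(iii)] $(\A\x^{m-1})_i=\sum a_{ii_2\dots i_m}x_{i_2}\cdots x_{i_m}$. Every $n$-tuple of forms of degree $k$ in $n$ variables arises in this way.
\end{itemize}

\begin{definition}[\cite{ysp}]
Let $\A,\B\in E(m,n)$. We call $\{\A,\B\}$ a \emph{$\PP$ tensor pair} if $\x*\y\le{\bf0}$ and $\A\x^{m-1}=\B\y^{m-1}$ force $\x=\y={\bf0}$. We call it a \emph{strong $\PP$ tensor pair} if $(\x-\x')*(\y-\y')\le{\bf0}$ and $\A\x^{m-1}-\B\y^{m-1}=\A\x'^{\,m-1}-\B\y'^{\,m-1}$ force $\x=\x'$ and $\y=\y'$.
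\end{definition}

The degree $\deg(\A,\B)$ is the local degree at the origin of $(\x,\y)\mapsto(\x\wedge\y,\A\x^{m-1}-\B\y^{m-1})$. We choose orientations so that $\deg(\I,\I)=1$.

\begin{theorem}[{\cite[Theorem 9 and its proof, Proposition 4, Theorem 10]{ysp}}]\label{old}
Let $\A,\B\in E(m,n)$.
\begin{itemize}
\item[\rm(i)] For a $\PP$ tensor pair, the HTCP is solvable for every $\q$, and $\deg(\A,\B)$ equals the local degree of $\x\mapsto\A\x^{m-1}$ at the origin.
\item[\rm(ii)] A strong $\PP$ tensor pair is a $\PP$ tensor pair, its map $\x\mapsto\A\x^{m-1}$ is injective, and its HTCP has exactly one solution for every $\q$.
\end{itemize}
\end{theorem}

\begin{definition}
A \emph{spherical pair} is a pair $(f,g)$ of continuous odd maps $S^{n-1}\to S^{n-1}$ such that $f(\x)\ne g(\y)$ whenever $\x*\y\le{\bf0}$. An even order $\PP$ tensor pair gives a spherical pair by normalizing $\A\x^{m-1}$ and $\B\y^{m-1}$. Two such tensor pairs, possibly of different orders, are \emph{$\PP$-homotopic} if their spherical pairs are joined by a homotopy of spherical pairs.
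\end{definition}

A path of $\PP$ tensor pairs gives a $\PP$-homotopy. Raising the order by the factors $\|\x\|^2$ and $\|\y\|^2$ leaves the spherical pair unchanged. By Theorem \ref{old}, $\deg(\A,\B)=\deg f$, so the degree is a $\PP$-homotopy invariant.

\subsection{Degree theory}

For $\ax\in S^2$, the \emph{longitude} of a vector outside $\R\ax$ is its angle about the oriented axis $\ax$. A \emph{meridian} is a set of constant longitude. Besides homotopy invariance, we need the following standard consequences of degree theory (see \cite{llo} for background).
\begin{itemize}
\item[(D1)] A bounded continuous perturbation of a linear isomorphism of $\R^2$ has a zero.
\item[(D2)] The degree of a planar map on a triangle is the winding number of its boundary curve. It can be computed by counting signed crossings with a ray. A closed curve with winding number $\delta$ about a point meets each ray from that point at no fewer than $|\delta|$ parameter values.
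\item[(D3)] If a closed curve in $S^2$ misses a path from $\ax$ to $-\ax$, then its total change of longitude is zero.
\item[(D4)] Suppose $f:S^2\to S^2$ omits $-\ax$ on $\{x_3\ge0\}$ and omits $\ax$ on $\{x_3\le0\}$. Then the longitude of $f(\cos t,\sin t,0)$ changes by $2\pi\deg f$ over $0\le t\le2\pi$.
\end{itemize}

\subsection{The pillowcase}

Put
\[
\Pi(u,v)=(\cos u,\ \cos v,\ \sin u\sin v),\qquad \p=\tfrac1{\sqrt2}(1,1,0),\qquad \p'=\tfrac1{\sqrt2}(1,-1,0).
\]
Let $\Gamma$ be the group of maps $\w\mapsto\pm\w+\w_0$ of $\R^2$ with $\w_0\in2\pi\Z^2$. The map $\widehat\Pi$ sends $(0,0)$, $(\pi,\pi)$, $(0,\pi)$, $(\pi,0)$ to $\p$, $-\p$, $\p'$, $-\p'$. We call these four points the \emph{corners}.

\begin{lemma}\label{pillow}
The map $\widehat\Pi$ induces a homeomorphism $\R^2/\Gamma\to S^2$. A path in $S^2$ that meets the corners at most at its endpoints has a continuous lift to $\R^2$, unique up to $\Gamma$.
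\end{lemma}

\begin{proof}
The fibres of $\Pi$ are the orbits of $\Gamma$. Its image is the surface
\begin{equation}\label{surf}
Z^2=(1-X^2)(1-Y^2),\qquad |X|,|Y|\le1 .
\end{equation}
Along a ray from the origin, and while $|X|,|Y|\le1$, the function $Z^2-(1-X^2)(1-Y^2)$ increases strictly from $-1$ and reaches $0$. So each ray meets the surface once. The induced map is thus a continuous bijection of compact Hausdorff spaces.

The group $\Gamma$ acts properly discontinuously, and freely off $\pi\Z^2$. Hence $\widehat\Pi$ is a covering away from the corners. The preimage of a small neighbourhood of a corner is a disjoint union of small neighbourhoods of lattice points, so lifts extend to the endpoints.
\end{proof}

We also use two classical facts about surfaces.

\begin{theorem}[{\cite[Section 2.2]{fm}, \cite{eps}}]\label{top}
\leavevmode
\begin{itemize}
\item[\rm(i)] A simple arc from $\p$ to $-\p$ that misses $\pm\p'$ is carried, by an isotopy of $S^2$ fixing the corners, to an arc $\{\widehat\Pi(rt,st):0\le t\le\pi\}$ with $r,s$ coprime and odd.
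\item[\rm(ii)] Every homeomorphism of the real projective plane is isotopic to the identity.
\end{itemize}
\end{theorem}

\section{Deformations of P tensor pairs}

\subsection{Pairs determined by their degree}

\begin{prop}\label{triv}
Let $\A,\B\in E(m,n)$ form a $\PP$ tensor pair. Suppose that $n\le2$, or that $n=3$ and $\x\mapsto\A\x^{m-1}$ is injective. Then $\{\A,\B\}$ is $\PP$-homotopic to a matrix pair $\{M,M\}$ with $M$ nonsingular. In particular, two such pairs of the same dimension and degree are $\PP$-homotopic.
\end{prop}

\begin{proof}
Let $(f,g)$ be the spherical pair. If $n=1$, then $f=g=\pm\mathrm{id}$.

Let $n=2$, and let $a(t),b(t)$ be continuous arguments of $f,g$ at $(\cos t,\sin t)$. Since $g$ is odd, the defining condition says that $a(t)-b(t')\notin\pi+2\pi\Z$ on the set $U=\bigcup_{j\in\Z}[j\pi/2,(j+1)\pi/2]^2$. This set is connected, so we may choose $b$ with $|a(t)-b(t')|<\pi$ on $U$. By oddness, $a(t+\pi)=a(t)+d\pi$ and $b(t+\pi)=b(t)+d'\pi$ with $d,d'$ odd. As $a-b$ is bounded, $d=d'$. Moreover
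\[
|d|\pi\le|a(\pi)-b(\pi/2)|+|b(\pi/2)-a(0)|<2\pi ,
\]
so $d=\pm1$. Moving $a$ and $b$ linearly to the function $t\mapsto d\,t$ preserves oddness and the inequality on $U$.

Let $n=3$. Then $f$ is injective, hence a homeomorphism. Put $T=f^{-1}g$. For each $\y\in S^2$ there is an $i$ with $y_iT_i(\y)>0$. The same then holds for the normalization $T_\lambda$ of $(1-\lambda)T+\lambda\,\mathrm{id}$, $0\le\lambda\le1$. So the spherical pairs $(f,fT_\lambda)$ join $(f,g)$ to $(f,f)$. By Theorem \ref{top}(ii), $f$ is isotopic to $\pm\mathrm{id}$ through odd homeomorphisms $h$, and each $(h,h)$ is a spherical pair.

The last assertion holds because nonsingular matrices whose determinants have the same sign are joined by a path of nonsingular matrices.
\end{proof}

\subsection{The slope of a P tensor pair}

From now on $n=3$. A \emph{path pair} consists of two disjoint paths $\alpha,\beta:[0,\pi]\to S^2$ with $\alpha(\pi)=-\alpha(0)$ and $\beta(\pi)=-\beta(0)$. Each spherical pair gives the path pair
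\begin{equation}\label{ab}
\alpha(t)=f(\cos t,\sin t,0),\qquad \beta(t)=g(0,-\sin t,\cos t).
\end{equation}

In a path pair, $\alpha(0)$ and $\beta(0)$ are linearly independent. Let $L$ be the matrix sending $\alpha(0)$, $\beta(0)$, $\alpha(0)\times\beta(0)$ to $\p$, $\p'$, $\p\times\p'$. It has positive determinant and depends continuously on the pair. We call $(\widehat{L\alpha},\widehat{L\beta})$ the \emph{standard position} of the pair.

Suppose the pair is in standard position. Let $t_1$ be the first time at which $\alpha=-\p$, and let $t_0$ be the last earlier time at which $\alpha=\p$. By Lemma \ref{pillow}, $\alpha|_{[t_0,t_1]}$ lifts to a path from some $\w_0$ to some $\w_1$. The \emph{displacement} $\w_1-\w_0$ is well defined up to sign, and both of its coordinates are odd multiples of $\pi$. The displacement of $\beta$ is defined in the same way.

\begin{definition}
The \emph{slope} of a path pair is the fraction $r/s$, with $r,s$ coprime and odd, such that in standard position the displacement of $\alpha$ is parallel to $(r,s)$. The slope of a $\PP$ tensor pair in $E(m,3)$ is the slope of \eqref{ab}.
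\end{definition}

\begin{lemma}\label{par}
The displacements of $\alpha$ and $\beta$ are parallel, and the slope is a locally constant function of the path pair in the uniform topology.
\end{lemma}

\begin{proof}
The preimage of $\alpha$ under $\widehat\Pi$ is $\Gamma$-invariant. It therefore contains the lift from $\w_0$ to $\w_1$, its reflection through $\w_1$, and the translates of both by multiples of $2(\w_1-\w_0)$. These form a curve $a:\R\to\R^2$ with $a(\tau)-\tau(\w_1-\w_0)$ bounded. There is a similar curve $b$ for $\beta$. If the displacements were independent, then $a(\tau)-b(\tau')$ would vanish somewhere by (D1), and $\alpha$ would meet $\beta$.

Now let $(\alpha',\beta')$ be close to $(\alpha,\beta)$, with both in standard position. Then $(\alpha',\beta)$ is also a path pair. So the displacements of $\alpha'$ and $\alpha$ are both parallel to that of $\beta$.
\end{proof}

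For a spherical pair, extend $\alpha$ to all real $t$ by \eqref{ab}, and put $\ax=g(\e_3)$. Then $\alpha$ misses $\pm\ax$. Let $\theta(t)$ be a continuous longitude of $\alpha(t)$ about $\ax$.

\begin{lemma}\label{long}
Let $d=\deg f$.
\begin{itemize}
\item[\rm(i)] $\theta(t+\pi)=\theta(t)+d\pi$ for all $t$.
\item[\rm(ii)] Suppose $t,t'$ both lie in $[0,\pi]$, or both lie in $[-\pi/2,\pi/2]$. If $\alpha(t)=\alpha(t')$, then $\theta(t)=\theta(t')$.
\end{itemize}
\end{lemma}

\begin{proof}
(i): The difference $\theta(t+\pi)-\theta(t)$ is an odd multiple of $\pi$, hence constant. We have $f(\x)\ne g(\mp\e_3)=\mp\ax$ when $\pm x_3\ge0$, so (D4) gives its value.

(ii): The set $\alpha([0,\pi])$ misses $\beta$. The set $\alpha([-\pi/2,\pi/2])$ misses the path $g(-\sin\tau,0,\cos\tau)$, $0\le\tau\le\pi$. Both paths join $\ax$ to $-\ax$, so (D3) applies.
\end{proof}

\begin{theorem}\label{slope}
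Let $\A,\B\in E(m,3)$ form a $\PP$ tensor pair of slope $r/s$.
\begin{itemize}
\item[\rm(i)] The slope is a $\PP$-homotopy invariant. It is $\pm1$ if $\x\mapsto\A\x^{m-1}$ is injective, in particular if $\A=\I$ or if the pair is a strong $\PP$ tensor pair.
\item[\rm(ii)] $|r|+|s|\le m$.
\item[\rm(iii)] The slope determines the degree:
\[
\deg(\A,\B)=\operatorname{sgn}(rs)\Big(1+\sum_{i=1}^{|r|-1}(-1)^{\lfloor i|s/r|\rfloor}+\sum_{i=1}^{|s|-1}(-1)^{\lfloor i|r/s|\rfloor}\Big).
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i): Invariance follows from Lemma \ref{par}. For $f=g=\pm\mathrm{id}$, the path $\alpha$ in standard position is the semicircle $\widehat\Pi(t,\pm t)$, up to parametrization. Now use Proposition \ref{triv} and Theorem \ref{old}(ii).

For the other two parts, multiply both tensors by $L$. This changes neither the order nor the degree, and it puts \eqref{ab} in standard position.

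(ii): The third coordinate of $\A\x^{m-1}$ on the plane $x_3=0$ is a binary form of degree $m-1$. It is not the zero form, since a path from $\p$ to $-\p$ in the circle $Z=0$ passes through $\p'$ or $-\p'$. So the third coordinate of $\alpha$ has at most $m-1$ zeros in $[0,\pi)$.

On $(t_0,t_1)$ the lift of $\alpha$ meets at least $|r|-1$ of the lines $u\in\pi\Z$ and at least $|s|-1$ of the lines $v\in\pi\Z$. It does so at distinct times, because it avoids $\pi\Z^2$ there. Together with $t_0$, this gives $|r|+|s|-1$ zeros.

(iii): By Lemma \ref{long}(i), the longitude changes by $\pi\deg(\A,\B)$ along $\alpha|_{[0,\pi]}$. Choose a simple arc from $\p$ to $-\p$ inside $\alpha([0,\pi])$. It misses $\beta$, so it has the same change of longitude by (D3), and the same slope by Lemma \ref{par}. The isotopy of Theorem \ref{top}(i) preserves both quantities. We may therefore compute with $(X,Y,Z)=\Pi(rt,st)$, for which
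\begin{equation}\label{arg}
\theta=\arg\big((X+Y)/\sqrt2+\mathrm{i}Z\big),\qquad\theta(0)=0 .
\end{equation}
Changing the sign of $r$ or $s$ changes the sign of $\theta$, so let $r,s>0$.

The zeros of $Z$ in $(0,\pi)$ are the points $i\pi/r$ and $i\pi/s$. At $t=i\pi/r$ the sum $X+Y$ has sign $(-1)^i$, and $Z'=(-1)^ir\sin(is\pi/r)$. So $\lfloor\theta/\pi\rfloor$ jumps by $(-1)^{\lfloor is/r\rfloor}$. The points $i\pi/s$ are treated symmetrically. Finally, $Z>0$ just after $0$ and just before $\pi$. Hence $\lfloor\theta/\pi\rfloor$ starts at $0$, and $\theta$ approaches $\theta(\pi)$ from below. This gives the formula.
\end{proof}

\subsection{P tensor pairs with prescribed slope}

Fix coprime odd integers $r,s$ and put $\ell=|r|+|s|$. The curve $\Pi(rt,st)$ does not come from a tensor, because its third coordinate does not change sign under $t\mapsto t+\pi$. We first show that this coordinate can be perturbed by a definite amount.

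\begin{lemma}\label{disj}
Let $\rho:[0,\pi]\to[0,1]$ be continuous and positive on $(0,\pi)$, with
\begin{equation}\label{err}
(1-\rho(t))\,|\sin rt\,\sin st|\le\ell^{-2}.
\end{equation}
Then the normalizations of the curves
\[
(\cos rt,\ \cos st,\ \rho\sin rt\sin st)\quad\text{and}\quad(\cos rt,\ -\cos st,\ -\rho\sin rt\sin st)
\]
form a path pair of slope $r/s$.
\end{lemma}

\begin{proof}
Neither curve vanishes, and the endpoints are as required. Suppose the normalized curves meet. Write $(X,Y,Z)=\Pi(rt,st)$ and $(X',Y',Z')=\Pi(rt',st'+\pi)$. Then
\[
(X,Y,\rho(t)Z)=\lambda\,(X',Y',\rho(t')Z')\quad\text{for some }\lambda>0 .
\]
In particular, corresponding coordinates of $(X,Y,Z)$ and $(X',Y',Z')$ have the same sign. We claim that
\begin{equation}\label{close}
|X^2-X'^2|\le2\ell^{-2},\qquad|Y^2-Y'^2|\le2\ell^{-2}.
\end{equation}

The proof of the claim uses only \eqref{surf} and \eqref{err}, so by symmetry we may assume $\lambda>1$ and $|X'|\ge|Y'|$. Then $|Y'|<1$, $|Z|\le|Z'|\le1-Y'^2$, and $X^2-X'^2\ge Y^2-Y'^2\ge0$. Also $|Z'|\le\rho(t')|Z'|+\ell^{-2}\le|Z|+\ell^{-2}$. Hence
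\[
(X^2-X'^2)(1-Y'^2)\le Z'^2-Z^2\le2\ell^{-2}|Z'|\le2\ell^{-2}(1-Y'^2),
\]
which proves \eqref{close}.

Choose $\kappa=\pm1$ with $\kappa Z,\kappa Z'\ge0$. Put $u=\arccos X$ and $v=\kappa\arccos Y$, and define $u',v'$ likewise. Then $\Pi(u,v)=(X,Y,Z)$ and $\Pi(u',v')=(X',Y',Z')$. Since $u$ and $u'$ lie in the same half of $[0,\pi]$,
\[
\sin^2(u-u')\le|\sin(u+u')\sin(u-u')|=|X^2-X'^2| .
\]
Thus $|u-u'|\le\frac\pi2\cdot\frac{\sqrt2}{\ell}<\frac\pi\ell$, and similarly $|v-v'|<\pi/\ell$. So $su-rv$ and $su'-rv'$ differ by less than $\pi$. But the function $\cos(su-rv)$ is $\Gamma$-invariant, so it equals $1$ at $(u,v)$ and $-1$ at $(u',v')$. This contradiction shows that the curves are disjoint.

The hypotheses persist as $\rho$ moves linearly to the constant $1$, where the slope is $r/s$. Lemma \ref{par} finishes the proof.
\end{proof}

\begin{lemma}\label{forms}
Let $m\ge\ell+2\lceil\log_2\ell\rceil^2$ be even. There are a smooth $\rho$ as in Lemma \ref{disj} and maps $\gamma_1,\gamma_2:\R^2\to\R^3$, given by forms of degree $k=m-1$, such that for $0\le t\le\pi$ the vectors $\gamma_1(\cos t,\sin t)$ and $\gamma_2(\cos t,\sin t)$ are positive multiples of the two curves in that lemma. Consequently,
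\begin{equation}\label{star}
\big[\gamma_1(\xi_1,\xi_2)=\gamma_2(\eta_1,\eta_2),\ \ \xi_2\eta_2\ge0\big]\implies \xi_1=\xi_2=\eta_1=\eta_2=0 .
\end{equation}
\end{lemma}

\begin{proof}
Put $b=\lceil\log_2\ell\rceil$. Following Newman \cite{new}, let
\[
W(\sigma)=\prod_{i=0}^{b-1}(\sigma+4^{-i})^{2b},\qquad W_\pm(\sigma)=W(\sigma)\pm W(-\sigma),\qquad \rho(t)=\frac{W_-(\sin t)}{W_+(\sin t)} .
\]
For $\sigma>0$ we have $0\le W(-\sigma)<W(\sigma)$, so $0<\rho\le1$ on $(0,\pi)$.

To check \eqref{err}, put $\sigma=\sin t$. If $\sigma\le2\cdot4^{-b}$, then $|\sin rt\sin st|\le|rs|\sigma^2\le\ell^{-2}$. Otherwise $\sigma$ lies within a factor $2$ of some $4^{-i}$ with $0\le i<b$, so $|\sigma-4^{-i}|\le(\sigma+4^{-i})/3$. In that case
\[
1-\rho\le2W(-\sigma)/W(\sigma)\le2\cdot9^{-b}\le4^{-b}\le\ell^{-2}.
\]

The polynomial $W_+$ is even of degree $2b^2$, and $W_-$ is odd of degree less than $2b^2$. So the coordinates of
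\[
\big(W_+(\sin t)\cos rt,\ \ W_+(\sin t)\cos st,\ \ W_-(\sin t)\sin rt\sin st\big)
\]
are trigonometric polynomials with only odd frequencies, all at most $2b^2+\ell-1\le k$. Each is therefore the restriction of a binary form of degree $k$ to the unit circle. This defines $\gamma_1$, and we put $\gamma_2=\operatorname{diag}(1,-1,-1)\gamma_1$.

In \eqref{star} we may assume $\xi_2,\eta_2\ge0$ by oddness, and then Lemma \ref{disj} applies.
\end{proof}

Statement \eqref{star} is the $\PP$ condition on two coordinate planes only. Two nearly singular changes of variables extend it to the whole space. Define
\begin{align*}
F({\bf X})&=\gamma_1(X_1,X_2)+\gamma_2(X_3,0),& M_\varepsilon\x&=\big(x_1-x_2+x_3,\ \varepsilon(x_2-2x_3),\ \varepsilon^2x_3\big),\\
G({\bf Y})&=\gamma_1(Y_1,0)+\gamma_2(Y_3,-Y_2),& N_\varepsilon\y&=\big(\varepsilon^2y_1,\ \varepsilon(2y_1+y_2),\ y_1+y_2+y_3\big),
\end{align*}
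and choose $\A_\varepsilon,\B_\varepsilon\in E(m,3)$ with
\begin{equation}\label{pair}
\A_\varepsilon\x^{m-1}=F(M_\varepsilon\x),\qquad\B_\varepsilon\y^{m-1}=G(N_\varepsilon\y).
\end{equation}

\begin{theorem}\label{real}
Let $r,s$ be coprime odd integers, let $\ell=|r|+|s|$, and let $m\ge\ell+2\lceil\log_2\ell\rceil^2$ be even. For all small $\varepsilon>0$, the pair \eqref{pair} is a $\PP$ tensor pair of slope $r/s$. Its HTCP has at most $8(m-1)$ solutions for every $\q$ outside a finite union of lines.
\end{theorem}

\begin{proof}
We first note that $F({\bf X})=G({\bf Y})$ forces ${\bf X}={\bf Y}={\bf0}$ under each of the following conditions:
\begin{itemize}
\item[(a)] $X_2=X_3=0$ and $X_1Y_1\le0$;
\item[(b)] $X_3=Y_1=0$ and $X_2Y_2\le0$;
\item[(c)] $Y_1=Y_2=0$ and $X_3Y_3\le0$.
\end{itemize}
Under (b) this is \eqref{star}. Under (a) the equation reads $\gamma_1(\xi,0)=\gamma_2(Y_3,-Y_2)$ with $\xi^k=X_1^k-Y_1^k$. By \eqref{star}, $Y_2=Y_3=0$ and $X_1=Y_1$, so $X_1=Y_1=0$. Condition (c) is handled in the same way.

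Suppose the $\PP$ property fails along a sequence $\varepsilon\to0$, with nonzero witnesses $(\x,\y)$. Put ${\bf X}=M_\varepsilon\x$ and ${\bf Y}=N_\varepsilon\y$. Both matrices are nonsingular, so we can scale to get $\|({\bf X},{\bf Y})\|=1$. There is a sign vector $\boldsymbol\sigma\in\{\pm1\}^3$ with $\boldsymbol\sigma*\x\ge{\bf0}\ge\boldsymbol\sigma*\y$. Replacing $(\x,\y)$ by its negative if necessary, we take $\sigma_3=1$. Along a subsequence, $\boldsymbol\sigma$ is constant and $({\bf X},{\bf Y})$ converges to a nonzero solution of $F({\bf X})=G({\bf Y})$.

\emph{Case 1:} $\boldsymbol\sigma=(1,-1,1)$. Here $X_1=\|\x\|_1$, so $X_2,X_3\to0$. Also $Y_1\le0$. The limit satisfies (a).

\emph{Case 2:} $\sigma_1=-1$. Here $x_1\le0\le x_3$ and $y_3\le0\le y_1$. Since $X_2+\varepsilon X_1=\varepsilon(x_1-x_3)$ and $Y_2-\varepsilon Y_3=\varepsilon(y_1-y_3)$, we get
\[
0\le X_3\le-\varepsilon(X_2+\varepsilon X_1),\qquad 0\le Y_1\le\varepsilon(Y_2-\varepsilon Y_3).
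\]
In the limit $X_3=Y_1=0$ and $X_2\le0\le Y_2$, so (b) holds.

\emph{Case 3:} $\boldsymbol\sigma=(1,1,1)$. Here $Y_3=-\|\y\|_1$, so $Y_1,Y_2\to0$. Also $X_3\ge0$. The limit satisfies (c).

Each case is a contradiction, so \eqref{pair} is a $\PP$ tensor pair for small $\varepsilon$. Its paths \eqref{ab} are
\begin{equation}\label{rep}
\widehat\gamma_i(\cos t-\sin t,\ \varepsilon\sin t),\qquad i=1,2 .
\end{equation}
These are increasing reparametrizations of the paths in Lemma \ref{disj}, so the slope is $r/s$.

In every solution of the HTCP, $\x$ is supported in one of the eight subsets of $\{1,2,3\}$ and $\y$ in its complement. For each subset the equation has the form
\[
h(\xi_1,\xi_2)+\xi_3^k\,{\bf v}=\q ,
\]
where ${\bf v}\ne{\bf0}$ and $h$ is given by forms of degree $k$. For the full and the empty subset this holds after the substitution $M_\varepsilon$ or $N_\varepsilon$. By the $\PP$ property or by \eqref{star}, the induced map $\bar h:\R^2\to\R^3/\R{\bf v}$ vanishes only at the origin. Being odd, it cannot take all its values in one line. So for $\q\notin\R{\bf v}$, the form $\det(h,{\bf v},\q)$ is nonzero and vanishes on at most $k$ lines. Each of these lines gives at most one solution.
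\end{proof}

\begin{corollary}\label{count}
For even $m$, the number of slopes of $\PP$ tensor pairs in $E(m,3)$ is $2m^2/\pi^2+O(m\log^2m)$. These pairs fall into at least that many $\PP$-homotopy classes, and they form at least that many connected components.
\end{corollary}

\begin{proof}
For even $\ell$ there are $2\varphi(\ell)$ reduced fractions $r/s$ with $r,s$ odd and $|r|+|s|=\ell$, where $\varphi$ is Euler's function. By M\"obius inversion, the sum of $\varphi(\ell)$ over even $\ell\le x$ is $x^2/\pi^2+O(x\log x)$. Apply Theorem \ref{slope}(ii) with $x=m$, and Theorem \ref{real} with $x=m-2\lceil\log_2m\rceil^2$. The last sentence follows from Lemma \ref{par}.
\end{proof}

\subsection{Solutions that no deformation removes}

The slope involves vectors of both signs, while the HTCP involves only nonnegative ones. We now define invariants from the nonnegative quarter circle alone.

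Let $(f,g)$ be a spherical pair of degree $d$, with $\alpha,\ax,\theta$ as in Lemma \ref{long}, and put $z(t)=\langle\alpha(t),\ax\rangle$. On the triangle $\Delta=\{0\le t\le t'\le\pi/2\}$ consider
\[
H(t,t')=\big(\theta(t')-\theta(t),\ z(t)+z(t')\big).
\]
If $w$ is an odd integer and $H(t,t')=(w\pi,0)$, then $\alpha(t')=-\alpha(t)$. This is impossible when $t=t'$. When $t=0$ it gives $\alpha(t')=\alpha(\pi)$, and when $t'=\pi/2$ it gives $\alpha(t)=\alpha(-\pi/2)$. In both cases Lemma \ref{long} yields $w=d$. So for $w\ne d$ the value $(w\pi,0)$ is not taken on the boundary of $\Delta$.

\begin{definition}
For odd $w\ne d$, the \emph{secondary degree} $\delta_w$ is $\deg(H,\operatorname{int}\Delta,(w\pi,0))$.
\end{definition}

The boundary argument applies to every spherical pair, so each $\delta_w$ is a $\PP$-homotopy invariant. Since $H$ is bounded, only finitely many are nonzero.

\begin{theorem}\label{lower}
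Let $\A,\B\in E(m,3)$ form a $\PP$ tensor pair of degree $d$ and slope $r/s$.
\begin{itemize}
\item[\rm(i)] For all $\q$ in some nonempty open set, {\rm HTCP}$(\A,\B,\q)$ has at least $\sum_{w\ne d}|\delta_w|$ solutions.
\item[\rm(ii)] Let $D=\operatorname{diag}(-1,1,1)$. Either $\{\A,\B\}$, or the pair obtained from it by substituting $D\x,D\y$ for $\x,\y$, has at least $(|r|+|s|)/4$ solutions for some $\q$.
\end{itemize}
\end{theorem}

\begin{proof}
Suppose $\alpha$ meets one meridian at $N$ parameters $t_i\in[0,\pi/2]$, and let $\q$ have the longitude of that meridian. There are positive multiples $\x_i$ of $(\cos t_i,\sin t_i,0)$ with
\[
\A\x_i^{m-1}-\q=\mu_i\,\B\e_3^{m-1},\qquad\mu_i\in\R .
\]
Subtracting a large multiple of $\ax$ from $\q$ makes all $\mu_i$ positive. Then the $(\x_i,\mu_i^{1/k}\e_3)$ are $N$ distinct solutions. If each $t_i$ is an interior point with $\theta'(t_i)\ne0$, these solutions persist for all nearby $\q$.

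(i): We may assume that some $\delta_w$ is nonzero. Then the analytic function $\theta$ is not constant, so it has finitely many critical values on $[0,\pi/2]$. Choose a small $\eta$ such that the boundary curve of $H$ has winding number $\delta_w$ about $(w\pi+\eta,0)$ for all odd $w\ne d$, and such that none of the numbers
\[
\theta(0)+w\pi+\eta,\qquad\theta(\pi/2)-w\pi-\eta\qquad(w\text{ odd})
\]
is a critical value or an endpoint value of $\theta$ on $[0,\pi/2]$.

By (D2), the boundary curve meets the vertical line through $(w\pi+\eta,0)$ at least $2|\delta_w|$ times. The side $t=t'$ does not meet this line. So $\theta$ takes the two displayed values at least $2|\delta_w|$ times in total. As $w$ varies, the values of the first kind all define one meridian, and so do those of the second kind. One of these two meridians is therefore crossed transversally at least $\sum_{w\ne d}|\delta_w|$ times.

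(ii): Passing to standard position maps meridians to meridians. Put $\kappa=\operatorname{sgn}(rs)$. The lift of $\alpha$ meets at least $(|r|+|s|)/2$ of the lines $u+\kappa v\in\pi+2\pi\Z$. Off $\pi\Z^2$, these lines map into the meridian $X+Y=0$, $\kappa Z>0$. At least half of the meetings occur in $[0,\pi/2]$, or at least half occur in $[\pi/2,\pi]$. The substitution exchanges these intervals and fixes $\e_3$.
\end{proof}

We can now show that degree one does not lead to uniqueness, even after deformation.

\begin{theorem}\label{many}
Let $j\ge1$ and let $m\ge8j+2\lceil\log_28j\rceil^2$ be even. There is a $\PP$ tensor pair in $E(m,3)$ with the following properties.
\begin{itemize}
\item[\rm(i)] Its degree is $1$ and its slope is $-(4j+1)/(4j-1)$.
\item[\rm(ii)] For every even order $\PP$ tensor pair that is $\PP$-homotopic to it, the HTCP has at least $2j$ solutions for all $\q$ in some nonempty open set.
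\item[\rm(iii)] Its own HTCP has at most $8(m-1)$ solutions for almost all $\q$.
\end{itemize}
In particular, there are infinitely many $\PP$-homotopy classes of degree one in dimension three that contain no uniquely solvable tensor pair.
\end{theorem}

\begin{proof}
Put $a=4j$, and take the pair \eqref{pair} with $(r,s)=(a+1,1-a)$ and $\varepsilon$ small. Theorem \ref{real} gives the slope and (iii). By Theorem \ref{lower}(i), it remains to prove that $d=1$ and $|\delta_{-1}|=2j$.

We parametrize $\alpha$ as $\widehat\gamma_1(\cos t,\sin t)$, $0\le t\le\pi$. This is the normalization of $(X,Y,\rho Z)$, where
\[
X=\cos(a+1)t,\qquad Y=\cos(a-1)t,
\]
\[
Z=-\sin(a+1)t\,\sin(a-1)t=\sin^2t-\sin^2at .
\]
The longitude $\theta$ is given by \eqref{arg} with $\rho Z$ in place of $Z$, and $z$ has the sign of $X-Y$.

The sum $X+Y=2\cos at\cos t$ has two kinds of zeros. Where $\cos at=0$ we have $Z<0$. At $t=\pi/2$ we have $Z=1$, and $X+Y$ passes from positive to negative because $4$ divides $a$. So $\theta$ meets $\pi/2+2\pi\Z$ only at $t=\pi/2$, and it is increasing there. Hence
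\begin{equation}\label{range}
-\tfrac{3\pi}2<\theta<\tfrac\pi2\ \text{ on }[0,\tfrac\pi2),\qquad \tfrac\pi2<\theta<\tfrac{5\pi}2\ \text{ on }(\tfrac\pi2,\pi].
\end{equation}
Since $\alpha(\pi)=-\p$, we get $\theta(\pi)=\pi$. Thus $d=1$.

By \eqref{rep}, in this parametrization $\Delta$ becomes the triangle $\{0\le t\le t'\le T\}$ with $T=\pi-\arctan\varepsilon$. We show that for $T=\pi$ the boundary curve of $H$ misses $(-\pi,0)$ and has winding number $\pm2j$ about it. The same then holds for small $\varepsilon$.

As $z(0)=z(\pi)=0$, the boundary curve consists of $(\theta(t),z(t))$, then $(\pi-\theta(t),z(t))$, each with $t$ running from $0$ to $\pi$, and finally a piece on the vertical axis. The path $\alpha$ meets no corner for $0<t<\pi$, so this curve misses $(-\pi,0)$. We count its crossings with the ray $\{-\pi\}\times(0,\infty)$, using that $Z=0$ means $|X|=1$ or $|Y|=1$.

\emph{First piece.} By \eqref{range}, a crossing occurs exactly when $0<t<\pi/2$, $Z=0$, $X+Y<0$ and $X>Y$. For such $t$ these conditions are equivalent to $Y=-1$, that is,
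\[
(a-1)t\in\{\pi,3\pi,\dots,(2j-1)\pi\}.
\]
At these $j$ points $Z'=-(a-1)\sin2t<0$. Since $X+Y<0$, the function $\theta$ is increasing there.

\emph{Second piece.} A crossing requires $\theta=2\pi$. By \eqref{range}, it occurs exactly when $\pi/2<t<\pi$, $Z=0$, $X+Y>0$ and $X>Y$. For such $t$ these conditions are equivalent to $X=1$, that is,
\[
(a+1)t\in\{(2j+2)\pi,(2j+4)\pi,\dots,4j\pi\}.
\]
At these $j$ points $Z'=(a+1)\sin2t<0$. Since $X+Y>0$, the function $\pi-\theta$ is increasing there.

All $2j$ crossings go from left to right, so $|\delta_{-1}|=2j$ by (D2). Different values of $j$ give different slopes, which proves the final assertion.
\end{proof}

\begin{example}
For $j=1$ we obtain a $\PP$ tensor pair in $E(26,3)$ of degree $1$ and slope $-5/3$. It has the same degree as $\{\I,\I\}$. Yet it is not $\PP$-homotopic to any pair $\{\I,\B\}$, nor to any tensor pair whose HTCP is uniquely solvable for all $\q$. By Theorem \ref{slope}(iii), the slopes with $|r|+|s|\le6$ other than $1$ have degree $-1$, $\pm3$ or $\pm5$. So the least even order of a three-dimensional $\PP$ pair with degree $1$ and slope different from $1$ lies between $8$ and $26$.
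\end{example}

\section{Conclusion}

In dimension at most two, every even order $\PP$ tensor pair can be deformed to a uniquely solvable one. In dimension three this fails even for degree one, and the number of solutions that survive all deformations can grow linearly with the order. The slope refines the degree, and we found its range in order $m$ up to an error $O(\log^2m)$ in $|r|+|s|$.

We have not shown that this error can be removed, or that the slope and the secondary degrees determine the $\PP$-homotopy class. Our invariants depend on the target being a two-dimensional sphere, so the corresponding questions for $n\ge4$ are left open.

\end{document}
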